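\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\FF{\mathcal{F}}
\def\NN{\mathcal{N}}
\def\tP{\widetilde{\mathbb{P}}}
\def\tE{\widetilde{\mathbb{E}}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\1}{\boldsymbol{1}}

\begin{document}

\title{\bf Age of information with service preemption:\\ how large must the buffer be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common design rule says that one or two buffer cells are enough to keep information fresh. We test this rule against all causal policies for a single server with Poisson arrivals of rate $\lambda$. Message sizes are i.i.d.\ and hidden from the scheduler, and service may be interrupted and resumed. Let $V_\infty$ be the least mean age of information with an unlimited buffer. We prove that, for every $N\ge2$, the worst relative loss caused by having only $n$ cells, over all systems with $\lambda V_\infty\le N$, is
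\[
(1-1/N)^n\exp\big(O(1+\sqrt{n/N})\big).
\]
For large $N$ and small $\epsilon$, about $N\log(1/\epsilon)$ cells therefore keep the loss below $\epsilon$ in all such systems, and some need that many. No fixed buffer size is nearly optimal for all size distributions. We also find two-point size distributions for which a large buffer lowers the least probability of exceeding a certain age by an arbitrarily large factor. If sizes are instead revealed on arrival, the relative loss in mean age is at most $4/\sqrt n$, whatever the traffic.
\end{abstract}

\section{Introduction}

A monitor that cares only about the latest state of a source has little use for old messages. It is natural to conclude that the transmitter should store almost none. Kesidis, Konstantopoulos and Zazanis \cite{KKZ} ask how the buffer and the service policy should be chosen when both are at the designer's disposal. After comparing several systems they propose, as a rule that should often be close to optimal, to store no more than one message besides the one in service. They return to the question in \cite{KKZdyn,KKZsmall}. In this paper we determine how much a limited buffer can cost when the policy is otherwise unrestricted.

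We first describe the model. Messages arrive at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda$ on $(0,\infty)$, and $T_0=0$. Their sizes are i.i.d.\ copies of a positive random variable $\sigma$ with distribution $G$, independent of the arrivals. The traffic intensity $\rho=\lambda\E\sigma$ may be infinite. A server works at unit rate, and a message is \emph{delivered} when its attained service reaches its size.

A \emph{policy} divides the capacity of the server among the messages it holds. It may idle, interrupt a message, resume it later, or discard it for good. It knows $\lambda$ and $G$, observes arrivals and deliveries, and may randomize. Except in Section~\ref{secvisible}, it does not see sizes in advance. It \emph{uses $n$ cells} if it never holds more than $n$ messages, including those in service.

Let $A(t)$ be the largest arrival time of a message delivered by time $t$, with $A(t)=0$ if there is none. The age of information (AoI) is $\alpha(t)=t-A(t)$. For $1\le n\le\infty$ put
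\[
V_n=\inf\ \limsup_{t\to\infty}\frac1t\int_0^t\E\,\alpha(s)\,ds,
\]
the infimum being over all policies that use $n$ cells. The scale on which $n$ should be measured turns out to be $\lambda V_\infty$, the mean number of arrivals during one optimal mean age. We therefore define the worst relative loss
\[
L(n,N)=\sup\Big\{1-\frac{V_\infty}{V_n}:\ (\lambda,G)\text{ such that }\lambda V_\infty\le N\Big\}.
\]

Our main results are Theorems~\ref{thmupper} and~\ref{thmlower}. Together they say that there is an absolute constant $C$ such that, for all integers $n\ge1$ and all real $N\ge2$,
\begin{equation}\label{main}
e^{-C(1+\sqrt{n/N})}\Big(1-\frac1N\Big)^n\ \le\ L(n,N)\ \le\ e^{C(1+\sqrt{n/N})}\Big(1-\frac1N\Big)^n .
\end{equation}
When $\lambda V_\infty$ is large and $\epsilon$ is small, the number of cells that guarantees a loss of at most $\epsilon$ is thus asymptotic to
\[
(\text{arrival rate})\times(\text{optimal mean age})\times\log(1/\epsilon).
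\]
This resembles the bandwidth--delay rule for router buffers \cite{VS}. In particular, there is an absolute $\epsilon_0>0$ such that, however large $n$ is, some system loses at least $\epsilon_0$ under every policy with $n$ cells.

Here is why old messages can be worth keeping. Suppose a few messages are very short and the others long. The server can find a short message only by trying many, each for a moment. Once it has invested in a long message, it may do best to stop these trials and finish that message. Everything that arrives meanwhile is fresher than the long message, and so is still worth a trial afterwards. A small buffer has thrown those messages away.

Earlier work mostly fixes either the discipline or a small buffer. Particular disciplines are analyzed in \cite{CCE,Inoue,KKZ,ZOS}, and \cite{GGC} optimizes the capacity of a G/G/1/$C$ queue for a given age threshold. Bedewy, Sun and Shroff \cite{BSS} prove that always serving the freshest message is optimal for exponential sizes, in which case one cell is enough. For general sizes, preemption rules are optimized in \cite{Akar,LUA}, and Li, \.Ince and Uysal \cite{LIU} derive optimality equations for both mean and tail criteria. These three papers work with one cell. Sizes known on arrival are treated in \cite{SV,WFY}. We know of no earlier result that determines the worst-case dependence of $V_n$ on $n$.

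Our upper bound compares a nearly optimal policy with a restart of itself. Comparison with a restart is a classical device in bandit problems \cite{KV} and for Las Vegas algorithms \cite{LSZ}, and the vanishing-discount argument that accompanies it is standard.

Section~\ref{secbasic} sets up this comparison. The two halves of \eqref{main} are proved in Sections~\ref{secupper} and~\ref{seclower}. Section~\ref{seccomp} shows that the required buffer no longer grows with the traffic when sizes are visible, and that with hidden sizes a small buffer can cost an unbounded factor in a tail probability. Section~\ref{secfinal} lists what remains open.

\section{Basic framework}\label{secbasic}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\E[X;F]$ for $\E[X\1_F]$. The number of arrivals in $(s,t]$ is $\NN(s,t]$, and $\NN(t)=\NN(0,t]$.

Let $\FF_t$ be the information of the policy at time $t$, including its randomization. Given $\FF_T$, for a stopping time $T$, later arrivals are Poisson. The residual sizes of the undelivered messages, held or discarded, are independent, with the laws determined by $G$ and their attained services. Almost surely, no delivery coincides with an arrival.

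Let $D(s)$ be the first time at which a message that arrived after $s$ is delivered. The function $D$ is nondecreasing, and $D(s)>t$ if and only if $A(t)\le s$. By Fubini's theorem,
\begin{equation}\label{fubini}
\int_0^t\alpha(s)\,ds=\int_0^t\big(D(s)\wedge t-s\big)\,ds .
\end{equation}

As a first application, consider the one-cell policy that accepts a message when idle and serves it for at most $y$ time units, where $G(y)>0$. From any time $s$ it is idle within $y$ time units. Wald's identity bounds $\E[D(s)-s]$, and \eqref{fubini} gives
\[
V_1\le y+\frac{\lambda^{-1}+\E[\sigma\wedge y]}{G(y)}.
\]
So all $V_n$ are finite, and clearly $V_n\ge1/\lambda$. If $\rho<\infty$, the choice $y=2\E\sigma$ gives
\begin{equation}\label{rho}
\lambda V_\infty\le\lambda V_1\le 2+4\rho .
\end{equation}

It is convenient to stop the system at an independent exponential time $\zeta$ of rate $\beta$. We add the events $\{\zeta\le s\}$, $s\le t$, to $\FF_t$, and we write $\bar D=D\wedge\zeta$. The \emph{cost} of a policy is $\E\int_0^\zeta\alpha(t)\,dt$. Let $W_n$ be the infimum of the cost over $n$-cell policies, and let $v_n=\beta W_n$. An $n$-cell policy is \emph{$\epsilon$-optimal} if its cost is at most $W_n+\epsilon$.

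For a stopping time $T$ we have, on $\{T<\zeta\}$,
\begin{equation}\label{split}
\int_T^\zeta\alpha(t)\,dt=\int_{A(T)}^T(\bar D(s)-T)\,ds+\int_T^\zeta(\bar D(s)-s)\,ds .
\end{equation}
The last integral involves only messages that arrive after $T$. Given $\FF_T$ and the sizes of the earlier messages, the treatment of the later ones is a policy for an initially empty system. Hence every $n$-cell policy satisfies
\begin{equation}\label{fresh}
\E\Big[\int_T^\zeta(\bar D(s)-s)\,ds\ \Big|\ \FF_T\Big]\ge W_n\qquad\text{on }\{T<\zeta\}.
\end{equation}

\begin{lemma}\label{lemdiscount}
For $1\le n\le\infty$ we have $v_n\to V_n$ as $\beta\to0$. Moreover, if $2\beta v_n<1$, then
\begin{equation}\label{tauber}
V_n\le\frac{v_n}{1-\sqrt{2\beta v_n}} .
\end{equation}
\end{lemma}

\begin{proof}
The cost equals $\int_0^\infty e^{-\beta t}\E\alpha(t)\,dt$. The upper limit of Abel means is at most that of Ces\`aro means, so $\limsup_{\beta\to0}v_n\le V_n$. It remains to prove \eqref{tauber}.

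Take an $n$-cell policy with cost $w$ close to $W_n$. Since $\bar D(0)^2/2\le\int_0^\zeta\alpha(t)\,dt$,
\[
q:=\P(D(0)>\zeta)=\beta\,\E\bar D(0)\le\beta\sqrt{2w}<1 .
\]
Empty the buffer and restart this policy at each point of an independent Poisson process of rate $\beta$. Let $f(t)\le t$ be the resulting mean age at time $t$. Conditioning on the last restart before $t$ gives
\[
f(t)\le te^{-\beta t}+\int_0^t\beta e^{-\beta y}\big[\E\alpha(y)+\P(D(0)>y)\,f(t-y)\big]\,dy,
\]
where $\alpha$ and $D$ refer to the original policy. It follows that $f$ is bounded and that $\limsup f\le\beta w+q\limsup f$. Now let $w\downarrow W_n$.
\end{proof}

\begin{lemma}\label{lemfirst}
An $\epsilon$-optimal $n$-cell policy, $1\le n\le\infty$, satisfies $\E\bar D(0)\le v_n+\sqrt{2\epsilon}$.
\end{lemma}

\begin{proof}
The cost is $\E\int_0^\infty(\bar D(s)-s)^+ds$. Fix $y>0$. For $s\le y$ the integrand is at least $\bar D(0)-s$, and for $s>y$ we use \eqref{fresh}. Thus
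\[
W_n+\epsilon\ \ge\ y\,\E\bar D(0)-y^2/2+e^{-\beta y}W_n .
\]
Hence $\E\bar D(0)\le v_n+y/2+\epsilon/y$. Take $y=\sqrt{2\epsilon}$.
\end{proof}

The next result gives the price of following an unrestricted policy until the buffer overflows.

\begin{proposition}\label{propover}
Let $\pi$ be an $\epsilon$-optimal policy with unlimited buffer, with age process $\alpha$. Let $\tau>0$ be a stopping time for the observations of $\pi$, and put $\chi=\tau\wedge\zeta$. Then
\begin{equation}\label{over1}
\E\int_0^\chi\alpha(t)\,dt\le v_\infty\E\chi+\epsilon .
\end{equation}
Suppose also that some $n$-cell policy can keep track of $\pi$ up to time $\tau$ and has age at most $\alpha+\delta$ on $[0,\tau]$, where $\delta\ge0$. Then
\begin{equation}\label{over2}
v_n-v_\infty\le\delta+\frac{v_n\,\E[\alpha(\tau)+\delta;\,\tau<\zeta]+\epsilon}{\E\chi}.
\end{equation}
\end{proposition}

\begin{proof}
We have $\P(\zeta\le\tau)=\beta\E\chi$. By \eqref{split} and \eqref{fresh},
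\[
W_\infty+\epsilon\ge\E\int_0^\chi\alpha(t)\,dt+\P(\tau<\zeta)W_\infty,
\]
which is \eqref{over1}. Now run the given $n$-cell policy until $\tau$, empty the buffer, and start an $\epsilon'$-optimal $n$-cell policy. Apply \eqref{split} and Lemma~\ref{lemfirst}, and let $\epsilon'\to0$. This gives
\[
W_n\le\E\int_0^\chi(\alpha(t)+\delta)\,dt+\E\big[v_n(\alpha(\tau)+\delta)+W_n;\ \tau<\zeta\big].
\]
Subtract $\P(\tau<\zeta)W_n$, use \eqref{over1}, and divide by $\E\chi$.
\end{proof}

From now on $N\ge2$ and $\theta=1-1/N$. We often use that $\theta\ge1/2$ and $\theta^N\ge1/4$.

\section{The upper bound}\label{secupper}

Choose the time unit so that $\lambda=1$, and assume for now that $V_\infty<N$. Fix a finite $n$, and fix $\beta<1$ so small that $(1+\beta)v_\infty<N$. Let $\pi$ be an $\epsilon$-optimal policy with unlimited buffer. In this section $\epsilon$ is sufficiently small, and $o(1)$ refers to $\epsilon\to0$ with everything else fixed.

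We may assume that $\pi$ discards a message as soon as a fresher one is delivered. Indeed, it can replace that message by an imaginary one with an independently drawn residual size, and idle instead of serving it. Then $\pi$ uses at most $n$ cells before the time
\[
\tau=\inf\{t:\ \NN(A(t),t]=n+1\}.
\]
Put $\chi=\tau\wedge\zeta$, and note that $\E\chi\ge\E[T_1\wedge\zeta]\ge1/2$. By \eqref{over2} with $\delta=0$,
\begin{equation}\label{goal}
1-\frac{v_\infty}{v_n}\le\frac{\E[\alpha(\tau);\,\tau<\zeta]}{\E\chi}+o(1).
\end{equation}
To bound the right side we need only one property of $\pi$: it cannot gain much by restarting at an arrival. On $\{T_k<\zeta\}$ define
\[
U_k=\int_{A(T_k)}^{T_k}(\bar D(s)-T_k)\,ds .
\]

\begin{lemma}\label{lemrestart}
For every $k\ge1$ there is an $\FF_{T_k}$-measurable $\xi_k\ge0$ with $\E\xi_k\le\epsilon$ such that
\[
\E[U_k\mid\FF_{T_k}]\le(N-1)\,\alpha(T_k)+N+\xi_k\qquad\text{on }\{T_k<\zeta\}.
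\]
\end{lemma}

\begin{proof}
Let $\pi^+$ be $\pi$ as seen from time $T_1$, conditionally on the event $\{T_1<\zeta\}$, which has probability $1/(1+\beta)$. Regarding $T_1$ as randomization, $\pi^+$ is a policy for a system that starts with one new message.

Let $a$ be the mean time until $\pi^+$ first delivers or is stopped. Then $\E\bar D(0)=(1+a)/(1+\beta)$, so $a\le N-1$ by Lemma~\ref{lemfirst}. Also,
\[
\E\Big[\int_{T_1}^\zeta(\bar D(s)-s)\,ds\ \Big|\ T_1<\zeta\Big]\le(1+\beta)(W_\infty+\epsilon)\le W_\infty+N .
\]

Suppose that at $T_k$ we keep only message $k$ and switch to $\pi^+$. By \eqref{split}, the conditional cost after $T_k$ is then at most $(N-1)\alpha(T_k)+W_\infty+N$. Under $\pi$ it is at least $\E[U_k\mid\FF_{T_k}]+W_\infty$, by \eqref{fresh}. Set
\[
\xi_k=\big(\E[U_k\mid\FF_{T_k}]-(N-1)\alpha(T_k)-N\big)^+\1_{T_k<\zeta}.
\]
Switching on $\{\xi_k>0\}$ lowers the cost by at least $\E\xi_k$. Hence $\E\xi_k\le\epsilon$.
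\end{proof}

For $s<\chi$ let $M(s)=\NN(s,D(s)\wedge\chi]$. By the definition of $\tau$ we have $M(s)\le n+1$. Define a probability measure $\nu$ on pairs (outcome, time) by
\[
\nu[f]=\frac1{\E\chi}\,\E\int_0^\chi f(s)\,ds .
\]
Let $\Gamma_i(s)$ be the time from $s$ to the $i$th arrival after $s$. Since $\{s<\chi\}\in\FF_s$, under $\nu$ the variable $\Gamma_i$ is a sum of $i$ independent unit exponentials.

\begin{lemma}\label{lemtail}
For $1\le i\le n+1$,
\[
\nu(M\ge i)\le C(1+i/N)^{11}\theta^i+o(1).
\]
\end{lemma}

\begin{proof}
Fix $j\ge2$. For $k\ge j$, let $I_k=[A(T_k),T_{k-j+1})$ if $T_k\le\chi$, and $I_k=\varnothing$ otherwise. Put
\[
X_k=\int_{I_k}\NN(T_k,D(s)\wedge\chi]\,ds,\qquad
Y_k=\int_{I_k}\Big(N-1+\frac N{T_k-s}\Big)ds .
\]
The process $\NN(t)-t$ is a martingale, $\bar D$ is nondecreasing, and $I_k$ is an initial segment of $[A(T_k),T_k)$. Therefore, on $\{T_k\le\chi\}$,
\[
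\E[X_k\mid\FF_{T_k}]\le\E\Big[\int_{I_k}(\bar D(s)-T_k)\,ds\ \Big|\ \FF_{T_k}\Big]
\le\frac{|I_k|}{\alpha(T_k)}\,\E[U_k\mid\FF_{T_k}]\le Y_k+\xi_k .
\]
The last step uses Lemma~\ref{lemrestart} and the fact that $T_k-s\le\alpha(T_k)$ on $I_k$. We also have $\E X_k\le(n+1)\E[T_k;T_k<\zeta]$, which is summable in $k$ and does not depend on $\epsilon$. By dominated convergence,
\[
\sum_k\E X_k\le\sum_k\E Y_k+o(1).
\]

Now $s\in I_k$ exactly when $T_k$ is the $i$th arrival after $s$ for some $j\le i\le M(s)$. In that case the integrand of $X_k$ is $M(s)-i$. Dividing by $\E\chi$, we obtain
\begin{equation}\label{key}
\nu\Big[\sum_{i=j}^M(M-i)\Big]\le\nu\Big[\sum_{i=j}^M\Big(N-1+\frac N{\Gamma_i}\Big)\Big]+o(1).
\end{equation}
For $i\ge j$ we have $1/\Gamma_i\le11/j$ unless $\Gamma_i<i/11$. Moreover,
\[
\nu\big[\Gamma_i^{-1};\,\Gamma_i<i/11\big]\le\int_0^{i/11}\frac{y^{i-2}}{(i-1)!}\,dy\le\frac{(i/11)^{i-1}}{(i-1)!}\le\Big(\frac e{11}\Big)^{i-1}\le4^{1-i}.
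\]

Let $b_j=\nu\big[\binom{(M-j+2)^+}{2}\big]$. The left side of \eqref{key} is $b_{j+1}$, and $b_j-b_{j+1}=\nu[(M-j+1)^+]$. So \eqref{key} gives
\begin{equation}\label{rec}
b_{j+1}\le\Big(N-1+\frac{11N}j\Big)(b_j-b_{j+1})+6N4^{-j}+o(1).
\end{equation}
Solving for $b_{j+1}$,
\[
b_{j+1}\le\theta\Big(1+\frac{22}{Nj}\Big)b_j+6\cdot4^{-j}+o(1).
\]

To start this recursion, note that the martingale property, \eqref{fubini} and \eqref{over1} give
\[
b_2-b_3\le\nu[M]=\frac1{\E\chi}\,\E\int_0^\chi\alpha(t)\,dt\le N .
\]
Then \eqref{rec} with $j=2$ yields $b_2\le8N^2+o(1)$. Iterating, and using $\theta\ge1/2$,
\[
b_j\le CN^2j^{22/N}\theta^j+o(1)\le CN^2(1+j/N)^{11}\theta^j+o(1).
\]
Finally, take $j=i-\lceil N\rceil$. If $j\ge2$, the lemma follows from $\nu(M\ge i)\le2b_j/N^2$. If $j<2$, then $\theta^i\ge1/32$ and there is nothing to prove.
\end{proof}

\begin{theorem}\label{thmupper}
There is an absolute constant $C$ such that, for all $n\ge1$, all $N\ge2$ and all $(\lambda,G)$ with $\lambda V_\infty\le N$,
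\[
1-\frac{V_\infty}{V_n}\le e^{C(1+\sqrt{n/N})}\Big(1-\frac1N\Big)^n .
\]
\end{theorem}

\begin{proof}
The bound is continuous in $N$, so we may keep the assumption $\lambda V_\infty<N$. Put $z=n/N$. We may also assume $z\ge4$, since the left side is at most $1$. Let
\[
\ell=\lceil N\sqrt z\,\rceil\le n,\qquad\Lambda=\sqrt z\,e^{1+2\sqrt z}.
\]
On $\{\tau<\zeta\}$ there is an $i\ge0$ with $A(\tau)=T_i$ and $\tau=T_{i+n+1}$. Every $s\in[T_i,T_{i+\ell})$ then has $M(s)\ge n+2-\ell$. Let $F_i$ be the event $\{T_{i+n+1}-T_i>\Lambda(T_{i+\ell}-T_i)\}$. It follows that
\begin{equation}\label{twoterms}
\alpha(\tau)\1_{\tau<\zeta}\le\Lambda\int_0^\chi\1_{M(s)\ge n+2-\ell}\,ds+\sum_{i\ge0}\1_{T_i<\chi}\,(T_{i+n+1}-T_i)\1_{F_i}.
\end{equation}

The ratio $(T_{i+\ell}-T_i)/(T_{i+n+1}-T_i)$ is independent of its denominator. It is distributed as the $\ell$th smallest of $n$ independent uniform variables on $[0,1]$. Hence
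\[
\E\big[(T_{i+n+1}-T_i)\1_{F_i}\mid\FF_{T_i}\big]\le(n+1)\binom n\ell\Lambda^{-\ell}\le(n+1)\Big(\frac{en}{\ell\Lambda}\Big)^\ell\le(n+1)e^{-2n}\le\theta^n .
\]
Also $\sum_{i\ge0}\P(T_i<\chi)\le1+\E\chi\le3\E\chi$. Combining \eqref{goal}, \eqref{twoterms} and Lemma~\ref{lemtail},
\[
1-\frac{v_\infty}{v_n}\le C\Lambda(1+z)^{11}4^{\sqrt z}\,\theta^n+3\theta^n+o(1).
\]
Let $\epsilon\to0$, and then let $\beta\to0$ using Lemma~\ref{lemdiscount}.
\end{proof}

Together with \eqref{rho}, this gives a rule that involves only the traffic intensity.

\begin{corollary}\label{corrho}
If $\rho<\infty$, $0<\epsilon\le1/2$ and $n\ge C(1+\rho)\log(1/\epsilon)$, then $1-V_\infty/V_n\le\epsilon$.
\end{corollary}

\section{The lower bound}\label{seclower}

We now construct size distributions for which Theorem~\ref{thmupper} is sharp. Let $\lambda=N$. Let $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant, and put
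\[
B=\sqrt K,\qquad H=1/K,\qquad h=e^{-B/2},\qquad m=N(K+3B),\qquad d=1/m .
\]
The point of these choices is that both $h$ and $e^{-B}/h$ tend to zero faster than any power of $1/K$. Let $G^*$ be the distribution with hazard rate
\[
h\ \text{ on }[0,d),\qquad 0\ \text{ on }[d,B),\qquad H\ \text{ on }[B,\infty).
\]
A message of size less than $d$ is called \emph{short}, and any other is called \emph{long}. Let
\[
G_0=\tfrac1N\,\delta_0+\theta\,G^* .
\]
For the moment we allow messages of size zero, which are delivered on arrival and need no cell. They are removed in the proof of Theorem~\ref{thmlower}.

For a policy $\pi$ in the system with arrival rate $N$ and size distribution $G^*$, define the \emph{reward}
\[
R(\pi)=\E\int_0^\infty\theta^{\NN(t)}A(t)\,dt .
\]
Let $R_n$ be its supremum over $n$-cell policies. Note that $e^t\theta^{\NN(t)}$ is a martingale with mean $1$.

\begin{lemma}\label{lemreward}
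For the size distribution $G_0$ and $1\le n\le\infty$, we have $V_n=1-R_n$.
\end{lemma}

\begin{proof}
Messages of size zero arrive at rate $1$ and reset the age to zero. They cut time into cycles of mean length $1$, and the integral of $\alpha$ over a cycle is at most half its squared length. As in \eqref{fresh}, the conditional mean of this integral is at least the infimum of its mean over the first cycle. The infimum is approached by restarting a good policy in every cycle. By the renewal-reward argument, $V_n$ equals this infimum.

Generate the input by giving every message a size from $G^*$ and then, independently with probability $1/N$, changing the size to zero. Given everything except these changes, the first cycle lasts beyond $t$ with probability $\theta^{\NN(t)}$. The mean integral of the age over the first cycle is therefore $\E\int_0^\infty\theta^{\NN(t)}(t-A(t))\,dt=1-R(\pi)$.
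\end{proof}

\begin{proposition}\label{propgap}
If $n\le N(K-3B)$, then $R_\infty-R_n\ge e^{-2B}\theta^m$.
\end{proposition}

The proof is by contradiction. Until it is complete, we work with $G^*$ and fix an $n$-cell policy $\pi$ such that
\begin{equation}\label{hyp}
\Delta:=R_\infty-R(\pi)<e^{-2B}\theta^m .
\end{equation}
We show that $\pi$ must sometimes invest in a long message (Lemma~\ref{leminvest}), and must then serve almost nothing else (Lemma~\ref{lemstay}). This forces it to discard messages that it could have used later.

For a bounded stopping time $T$, the reward still to come is
\[
r_T=\E\Big[\int_T^\infty\theta^{\NN(T,t]}(A(t)-A(T))\,dt\ \Big|\ \FF_T\Big]
=\E\Big[\sum_{t>T}\theta^{\NN(T,t]}(A(t)-A(t-))\ \Big|\ \FF_T\Big],
\]
and
\begin{equation}\label{Rsplit}
R(\pi)=\E\int_0^\infty\theta^{\NN(t)}A(t\wedge T)\,dt+\E\big[\theta^{\NN(T)}r_T\big].
\end{equation}
We use three observations.

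\noindent(a) \emph{Switching.} A policy with unlimited buffer can follow $\pi$ until $T$ while retaining what $\pi$ discards. Suppose that on an event $F\in\FF_T$ it can then continue so as to raise $r_T$ by at least $Y$. By \eqref{Rsplit}, $\E[\theta^{\NN(T)}Y;F]\le\Delta$.

\noindent(b) \emph{Small contributions.} Deliveries of short messages have intensity at most $h$, and all deliveries together have intensity at most $H\le1$. A jump of $A$ at time $t$ is at most $t$. So short messages contribute at most $h(T+1)$ to $r_T$, and deliveries after $T+y$ contribute at most $e^{-y}(T+y+1)$.

\noindent(c) \emph{Spare capacity.} Call service \emph{probing} if it goes to a message whose attained service is less than $d$. Suppose that every message held by $\pi$ at $T$ has attained service at most $B-y$. Then $\pi$ delivers only short messages during $[T,T+y]$, and its decisions there are determined by $\FF_T$, the arrivals and the results of its probing. Another policy can therefore copy the probing of $\pi$ during this interval and use all other capacity as it likes. It makes each of these deliveries no later than $\pi$ does.

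Put $t_0=B+10$.

\begin{lemma}\label{leminvest}
There is an absolute constant $c_1>0$ with the following property. Let $\Omega_0$ be the event that $\pi$ has delivered nothing by time $t_0$, and that some message with arrival time at least $c_1$ has attained service at least $B$ by then. Then
\[
g:=\E[\theta^{\NN(t_0)};\Omega_0]\ge c_1e^{-B}.
\]
\end{lemma}

\begin{proof}
Let $\P_t$ have density $e^t\theta^{\NN(t)}$ with respect to $\P$. Under $\P_t$ the arrivals in $[0,t]$ are Poisson of rate $N-1\ge1$, and the law of the sizes is unchanged.

Consider the policy that copies the probing of $\pi$ on $[0,B]$, as in (c), and gives all other capacity to the first message that arrives after time $1$. Let $F$ be the event that this message arrives before time $2$ and has size at most $B+1$, that $\NN(B)\le m$, and that no message arriving by time $B$ is short. Then
\[
\P_{B+4}(F)\ge(1-e^{-1}-1/B)\,e^{-h}\,(1-e^{-H})\ge H/2 .
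\]
On $F$ the probing takes time at most $md=1$, so the chosen message is delivered by time $B+4$. Also on $F$, we have $A(B)=0$ under $\pi$. The reward of the new policy thus exceeds the first term of \eqref{Rsplit}, with $T=B$, by at least $\E[\theta^{\NN(B+4)};F]$. Hence
\[
\E\big[\theta^{\NN(B)}r_B\big]\ge\tfrac12He^{-B-4}-\Delta .
\]

For $t\ge B$, let $S(t)$ be the largest arrival time of a message whose attained service under $\pi$ has reached $B$ by time $t$, or $0$ if there is none. This is nondecreasing, and $S(t)\le t-B$. Treating short and long messages separately,
\[
\E\big[\theta^{\NN(B)}r_B\big]\le h(B+1)e^{-B}+H\int_B^\infty\E\big[\theta^{\NN(t)}S(t)\big]\,dt .
\]
By \eqref{hyp}, the last integral is therefore at least $2ae^{-B}$, where $a=e^{-4}/5$. Its part over $t>t_0$ is at most $11e^{-B-10}\le ae^{-B}$. Its part over $[B,t_0]$ is at most $e^{-B}\E_{t_0}S(t_0)$. So $\E_{t_0}S(t_0)\ge a$, and since $S(t_0)\le10$,
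\[
\P_{t_0}\big(S(t_0)\ge a/2\big)\ge a/20 .
\]
The $\P_{t_0}$-probability of any delivery by time $t_0$ is at most $Ht_0\le a/40$. The lemma follows with $c_1=ae^{-10}/40$.
\end{proof}

Let $\tP$ have density $g^{-1}\theta^{\NN(t_0)}\1_{\Omega_0}$. This density is $\FF_{t_0}$-measurable, so conditional laws after $t_0$ are unchanged. In (a), suppose that $T\ge t_0$, $Y\ge0$, and $\NN(t_0,T]\le m$ on $F$. Then \eqref{hyp} and Lemma~\ref{leminvest} give
\begin{equation}\label{switch}
\tE[Y;F]\le\frac{\Delta}{g\,\theta^m}\le\frac{e^{-B}}{c_1}.
\end{equation}

On $\Omega_0$, let $J$ be the message singled out in Lemma~\ref{leminvest}. Its arrival time $S$ lies in $[c_1,10]$, and all other messages together have received at most $10$ units of service by time $t_0$. Let $x(t)$ be the rate at which $\pi$ serves $J$, and let $\tau_J\le\infty$ be its delivery time. Put
\[
I(t)=\int_{t_0}^t(1-x(s))\,ds,\qquad w=Nd\in\Big[\frac1{2K},1\Big].
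\]
Let $\kappa$ be the first time $t\ge t_0$ at which a delivery occurs, or $I(t)=w$, or $\NN(t_0,t]>m$, or $t=t_0+K+2$. Up to time $\kappa$, every message other than $J$ has attained service at most $11$.

\begin{lemma}\label{lemstay}
$\tP(I(\kappa)=w)\le CK^{-2}$.
\end{lemma}

\begin{proof}
For integers $0\le j<K+2$ let $t_j=t_0+j$. Work on $\{\kappa>t_j\}$, where $A(t_j)=0$. For $t\ge t_j$ put $Q(t)=\theta^{\NN(t_j,t]}\1_{t<\tau_J}$, and let
\[
Z_j=\E\Big[\int_{t_j}^\infty Q(t)(1-x(t))\,dt\ \Big|\ \FF_{t_j}\Big].
\]
The process $Q$ starts at $1$, has drift $-(1+Hx(t))Q(t)$, and tends to $0$ in mean. Consequently
\[
(1+H)\,\E\Big[\int_{t_j}^\infty Q(t)x(t)\,dt\ \Big|\ \FF_{t_j}\Big]+Z_j=1 .
\]
Message $J$ is delivered with intensity $Hx(t)$ and raises $A$ by at most $S$. It thus contributes at most $\varphi(1-Z_j)$ to $r_{t_j}$, where
\[
\varphi=\frac{SH}{1+H}\ge\frac{c_1}{2K}.
\]
By (b) with $y=B-11$, all other messages contribute at most $3Kh$.

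Serving $J$ alone from $t_j$ on would earn exactly $\varphi$. We may therefore apply \eqref{switch} with $Y=(\varphi Z_j-3Kh)^+$, switching only when $Y>0$. This gives
\[
\tE[Z_j;\,\kappa>t_j]\le CK^2h .
\]

It remains to remove the discount. Let $F$ be the event that $\theta^{\NN(t_j,t_j+1]}\ge K^{-3}$ for all these $j$. Since $\E\theta^{-\NN(1)}=e^{N/(N-1)}\le e^2$, Markov's inequality gives $\tP(F^c)\le CK^{-2}$. Splitting $[t_0,\kappa]$ into unit intervals,
\[
\tE[I(\kappa);F]\le K^3\sum_j\tE[Z_j;\,\kappa>t_j]\le CK^6h .
\]
Hence $\tP(I(\kappa)=w)\le CK^{-2}+CK^7h\le CK^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propgap}]
Let $\Omega_1\in\FF_\kappa$ be the event that $\kappa=\tau_J$ and $n+3N\le\NN(t_0,\kappa]\le m$. We first show that
\begin{equation}\label{omega1}
\tP(\Omega_1)\ge\frac1{7K}.
\end{equation}
The residual size of $J$ at time $t_0$ is exponential with mean $K$. It lies in $[K,K+1]$ with probability at least $1/(3K)$. Independently, by Chebyshev's inequality, with probability at least $1/2$ we have both
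\[
\NN(t_0,t_0+K]\ge N(K-2B)\ge n+3N\qquad\text{and}\qquad\NN(t_0,t_0+K+2]\le m .
\]
From the intersection of these events remove $\{I(\kappa)=w\}$, and remove the event that a short message is delivered during $[t_0,t_0+K+2]$. This removes probability at most $CK^{-2}+h(K+2)$. On what remains, the only possible cause of $\kappa$ is the delivery of $J$, and $\kappa\ge t_0+K$. This proves \eqref{omega1}.

On $\Omega_1$, consider the messages that arrived in $(t_0,\kappa]$. None has been delivered, and together they have received at most $w=Nd$ units of service. So at most $2N$ of them have received more than $d/2$. At most $n$ of them are still held, and this is where the buffer limit matters. We can therefore choose $\lceil N\rceil$ of them that $\pi$ has discarded after at most $d/2$ units of service.

At time $\kappa$, on $\Omega_1$, switch to the following continuation. For $y=B-11$ time units, copy the probing of $\pi$ as in (c). Use the spare capacity to give $d/2$ more units of service to each chosen message. This extra work totals at most $1$. Denote by $A'$ the resulting version of $A$. We have $A'\ge A$ on $[\kappa,\kappa+y]$. By (b), the reward lost after $\kappa+y$ is at most $CKe^{-B}$.

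To estimate the gain, condition on $\FF_\kappa$. With probability at least $3/4-3h\ge1/2$, we have $\NN(\kappa,\kappa+3]\le12N$ and $\pi$ delivers nothing in $(\kappa,\kappa+3]$. In that case $\pi$ probes for at most $(n+12N)d\le1$ time units in this interval, so the extra work is complete by time $\kappa+2$.

Since $\pi$ never serves the chosen messages again, their residual sizes are independent of that event. The extra work delivers one of them with probability at least
\[
1-e^{-hNd/2}\ge\frac h{5K}.
\]
When both events occur, for all $t\in[\kappa+2,\kappa+3]$ we have
\[
A'(t)-A(t)\ge t_0-S\ge1,\qquad\theta^{\NN(\kappa,t]}\ge4^{-12}.
\]
The switch therefore raises $r_\kappa$ by at least $ch/K-CKe^{-B}$, which is at least $ch/(2K)$.

Now \eqref{switch} and \eqref{omega1} give $h/K^2\le Ce^{-B}$. Since $h=e^{-B/2}$, this is false for $K\ge K_0$. So no $n$-cell policy satisfies \eqref{hyp}.
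\end{proof}

\begin{theorem}\label{thmlower}
There is an absolute constant $C$ such that, for all $n\ge1$ and $N\ge2$, there are an arrival rate $\lambda$ and a distribution $G$ on $(0,\infty)$, with an exponential tail, for which $\lambda V_\infty\le N$ and
\[
1-\frac{V_\infty}{V_n}\ge e^{-C(1+\sqrt{n/N})}\Big(1-\frac1N\Big)^n .
\]
\end{theorem}

\begin{proof}
Put $z=n/N$ and $K=\max\{K_0,(\sqrt z+3)^2\}$. Then $n\le N(K-3B)$, while $B$ and $(m-n)/N$ are at most $C(1+\sqrt z)$. Lemma~\ref{lemreward} and Proposition~\ref{propgap} give $V_\infty(G_0)<V_n(G_0)\le1$ and
\[
1-\frac{V_\infty(G_0)}{V_n(G_0)}\ge e^{-2B}\theta^m\ge e^{-C(1+\sqrt z)}\theta^n .
\]
To make the sizes positive, let $G_\eta$ be $G_0$ shifted to the right by $\eta>0$. It suffices to show that
\[
V_n(G_\eta)\ge V_n(G_0),\qquad\limsup_{\eta\to0}V_\infty(G_\eta)\le V_\infty(G_0),
\]
for then $\lambda=N$ and $G=G_\eta$ have the required properties for small $\eta$, with a larger $C$.

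For the first inequality, run a policy for $G_\eta$ on the input $G_0$, idling during the first $\eta$ units of service of each message. No delivery is delayed.

For the second, take a policy for $G_0$ with unlimited buffer. On the input $G_\eta$, give priority to the first $\eta$ units of every message, and replay the given policy in the remaining time. At time $t$ the replay lags by at most $\eta\NN(t)$. Since $\alpha(t)\le t$, dominated convergence gives $\limsup_{\eta\to0}v_\infty(G_\eta)\le v_\infty(G_0)$ for each fixed $\beta$. Now apply \eqref{tauber} to $G_\eta$ and let $\beta\to0$. Here we use $\limsup_{\beta\to0}v_\infty(G_0)\le V_\infty(G_0)$, whose proof in Lemma~\ref{lemdiscount} does not require positive sizes.
\end{proof}

Theorems~\ref{thmupper} and~\ref{thmlower} prove \eqref{main}. Since $1/N\le-\log\theta\le\log2$, inverting \eqref{main} gives the following.

\begin{corollary}
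Uniformly in $N\ge2$ and $0<\epsilon\le1/2$, the least $n$ with $L(n,N)\le\epsilon$ is
\[
\frac{\log(1/\epsilon)+O\big(\sqrt{\log(1/\epsilon)}\big)}{-\log(1-1/N)} .
\]
\end{corollary}

If $N=\max\{n,2\}$ in Theorem~\ref{thmlower}, then $K$, and hence $\E\sigma$, is bounded by an absolute constant. So the linear dependence on $\rho$ in Corollary~\ref{corrho} cannot be improved for small fixed $\epsilon$.

\begin{corollary}\label{corfixed}
There are absolute constants $\epsilon_0,C>0$ such that, for every $n\ge1$, some system with $\rho\le Cn$ has $1-V_\infty/V_n\ge\epsilon_0$.
\end{corollary}

\section{Comparisons}\label{seccomp}

We now change, in turn, the information available to the scheduler and the performance measure.

\subsection{Visible message sizes}\label{secvisible}

Suppose that the size of each message is revealed when it arrives, and define $V_n$ and $V_\infty$ over the policies that use this information. The lemmas and the proposition of Section~\ref{secbasic} hold with the same proofs.

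\begin{theorem}\label{thmvisible}
If sizes are revealed on arrival, then $1-V_\infty/V_n\le4/\sqrt n$ for all $\lambda$, $G$ and $n\ge1$.
\end{theorem}

\begin{proof}
We may assume $n>16$. Let $\pi$ be an $\epsilon$-optimal policy with unlimited buffer. Any other policy can compute what $\pi$ does, because it sees all sizes.

Group the messages by arrival time into the bins $[i\delta,(i+1)\delta)$, and hold one representative for each bin. When a message arrives, keep whichever of it and the representative of its bin has the smaller residual size. Serve each representative at the total rate at which $\pi$ serves its bin. Abandon a bin once a message from it, or from a later bin, has been delivered.

The residual size of a representative never exceeds the residual size, under $\pi$, of any message in its bin. So by the time $\pi$ delivers a message, we have delivered one from the same bin or a later one. Our age is thus at most $\alpha+\delta$, and every bin in use at time $t$ meets $[A(t),t]$. Hence $n$ cells suffice until the first time $\tau$ at which $\alpha$ reaches $y=(n-1)\delta$.

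We have $\tau\ge y$, and $\int_0^\chi\alpha(t)\,dt\ge y^2/2$ on $\{\tau<\zeta\}$. By \eqref{over1},
\[
\P(\tau<\zeta)\le2(v_\infty\E\chi+\epsilon)/y^2 .
\]
Insert this in \eqref{over2}, let $\epsilon\to0$, and then let $\beta\to0$. We obtain
\[
1-\frac{V_\infty}{V_n}\le\frac\delta{V_\infty}+\frac{2nV_\infty}{(n-1)^2\delta}.
\]
For the best $\delta$, the right side is $\sqrt{8n}/(n-1)\le4/\sqrt n$.
\end{proof}

\begin{remark}\rm
If sizes are hidden but service can never be interrupted, two cells lose nothing. This follows from a familiar coupling, cf.\ \cite{BSS}. Whenever a given policy starts a service, start the latest arrival instead. If that message has already been served, idle for an independent time with law $G$. So the need for a buffer that grows with the traffic comes from combining hidden sizes with preemption.
\end{remark}

\subsection{Tail probabilities}

We return to hidden sizes. The importance of the tail of the AoI is stressed in \cite{KKZ}. The least probability of exceeding the age $x$ with $n$ cells is
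\[
p_n(x)=\inf\ \limsup_{t\to\infty}\frac1t\int_0^t\P(\alpha(s)>x)\,ds,
\]
with the infimum again over $n$-cell policies. For this criterion a small buffer can cost an unbounded factor, even when there are only two possible sizes.

\begin{theorem}\label{thmtail}
For every $\gamma\in(1,3/2)$ there are $x\in(1,2)$ and $\delta>0$ with the following property. For every sufficiently small $q>0$ and every $\lambda\ge\lambda_0(\gamma,q)$, there is a two-point distribution $G$ on $(0,1]$ such that
\[
p_n(x)\ge q\quad\text{for all }n\le\delta\lambda,\qquad\text{whereas}\qquad p_\infty(x)\le q^\gamma .
\]
The second bound is achieved by a policy that never resumes an interrupted message.
\end{theorem}

\begin{proof}
Put $x=2-\delta$ and $u=1/2-\delta$, where $\delta\in(0,1/10)$ is so small that
\[
\gamma(1/u+2\delta)<3-5\delta .
\]
Fix $r\ge1$. A message is short, of size $d=u/\lambda$, with probability $r/\lambda$. Otherwise it is long, of size $1$. We show that, for all large $\lambda$ and all $n\le\delta\lambda$,
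\begin{equation}\label{tails}
p_n(x)\ge\tfrac13\delta\,e^{-r(1/u+2\delta)},\qquad p_\infty(x)\le25\,r\,e^{-r(3-5\delta)} .
\end{equation}
The theorem follows by choosing $r$ so that the first bound equals $q$.

\noindent\emph{The first bound.} Fix an $n$-cell policy and a time window of length $3$, which we relabel $[0,3]$. Call a message new if it arrives after time $0$. With probability tending to $1$ as $\lambda\to\infty$, every subinterval of the window, of length $l$ say, contains at most $\lambda(l+\delta/3)$ arrivals. Condition on such an arrival sequence, on the randomization, and on the sizes of the older messages. Consider the run of the policy in which all new messages are long.

If no new message is delivered before time $2$ in this run, put $S=0$. Otherwise, let $S$ be the arrival time of the first new message delivered, and let $S+l<2$ be its delivery time, so that $1\le l<2$. In both cases, no message arriving after $S$ is delivered before $S+2$. In the second case this is because two long messages need two units of service. Thus $\alpha>x$ on the interval $(S+x,S+2)$, which has length $\delta$ and lies in the window.

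We count the new messages that receive at least $d$ units of service by time $S+2$. In the first case there are at most $\lambda(2+\delta/3)$. In the second case, at most $\lambda(4-2l+2\delta/3)$ messages arrive in $(0,S]\cup(S+l,S+2]$. A counted message that arrives in $(S,S+l]$ either receives $d$ units by time $S+l$ or is still held then. There are at most $(l-1)/d+n$ of these. In both cases the count is at most $\lambda(1/u+5\delta/3)$.

If all counted messages really are long, the true run agrees with this run up to time $S+2$. For large $\lambda$, the age therefore exceeds $x$ for $\delta$ time units in the window with probability at least $e^{-r(1/u+2\delta)}$. This holds uniformly over policies and windows, which gives the first bound.

\noindent\emph{The second bound.} We use cycles, each starting with an empty buffer, and measure time from the start of the cycle. Serve messages in order of arrival. Give each one $d$ units of service and discard it if it is not delivered. The only exception is the first message to arrive after time $a=1-3\delta$, which is served to completion. End the cycle at the first delivery of a message whose sojourn time is at most $\delta$. If there is none by time $6$, end the cycle by force.

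Apart from the exceptional message, work arrives at rate $u$ in pieces of size $u/\lambda$. Note that $1/(1-u)<x$. By the law of large numbers, with probability tending to $1$ as $\lambda\to\infty$, the following hold for as long as the cycle lasts:
\begin{itemize}
\item messages arriving in $[0,a]$ or after $a+x$ have sojourn time at most $\delta$;
\item the exceptional message is delivered by time $a+1+\delta=x-\delta$;
\item at each time $t\ge a+x$, all messages that arrived by $t-\delta$ have been served.
\end{itemize}
Suppose these hold and the cycle starts with age at most $\delta$. Then $\alpha\le x$ up to time $a+x$. At a later time $t$ of the cycle, $\alpha(t)>x$ requires that no short message arrive in $[0,a]\cup[t-x,t-\delta]$. Short messages form a Poisson process of rate $r$, so this has probability $e^{-r(3-5\delta)}$.

A forced ending requires that no short message arrive in $[0,a]\cup[a+x,6-\delta]$, which has probability $e^{-4r}$. Only after a forced ending can the next cycle start with age above $\delta$. In that case we charge $6$ time units, the longest that the next cycle can last, to the cycle just ended.

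The mean time charged to a cycle is thus at most $12e^{-r(3-5\delta)}+o(1)$. A cycle lasts at least until the first short arrival or time $6$, so its mean length is at least $1/(2r)$. The renewal-reward theorem gives the second bound in \eqref{tails}.
\end{proof}

\section{Some closing words}\label{secfinal}

For the mean age under Poisson arrivals, a buffer whose size does not depend on the traffic is enough when service cannot be interrupted, and nearly enough when sizes are visible. With hidden sizes and preemption, the buffer must in the worst case be proportional to $\lambda V_\infty$. Beyond that scale, the worst-case loss decays at the rate $1-1/N$ per cell.

These are worst-case statements. The distributions in Theorem~\ref{thmlower} depend on $n$ and $N$, and the constant $\epsilon_0$ that our proof gives in Corollary~\ref{corfixed} is very small. A small buffer may well be adequate for many particular distributions. We have also compared only the best policies for each buffer size, so our results do not address the stochastic ordering of specific disciplines conjectured in \cite{KKZ}.

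Three questions remain open. What is the largest possible $\epsilon_0$? What is the true rate in Theorem~\ref{thmvisible}? Can the exponent $3/2$ in Theorem~\ref{thmtail} be increased?

\end{document}
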